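# The price of feedback: an exact stability criterion for autoregressions with sequentially exogenous covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonlinear autoregressions that are Lipschitz in conditional mean, with nonnegative coefficient matrices driven by stationary and ergodic covariates. The covariates may react to past values of the noise. Under logarithmic moment conditions, we identify an exponent $\Lambda$ such that all models sharing the same matrices and filtration are stable if and only if $\Lambda<0$. This exponent is given by an entropy formula. It can exceed the Lyapunov exponent $\chi$ of the matrices, whose negativity is sufficient under strict exogeneity. For an $m$-dimensional autoregression of arbitrary order, $\Lambda-\chi$ is at most $1/e$ if $m=1$, $2/e$ if $m=2$ and $\log m$ if $m\geq3$, and these constants are optimal. Under additional conditions we control moments and the functional dependence measure, with an optimal moment threshold for finite-state Markov covariates. For first-order observation-driven models, $\Lambda$ has a closed form.

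## 1 Introduction

Covariates often respond to the series they are meant to explain. Interest rates react to inflation, and health measures react to case counts. Consider the dynamic
$$X_t=F(X_{t-1},Z_{t-1},\varepsilon_t),\qquad t\in\mathbb Z,\tag{1}$$
where $((Z_t,\varepsilon_t))_t$ is stationary and ergodic. The covariate $Z$ is *sequentially exogenous* if $\varepsilon_t$ is independent of $\mathcal F_{t-1}=\sigma((Z_j,\varepsilon_j):j<t)$. It is *strictly exogenous* if, in addition, the processes $Z$ and $\varepsilon$ are independent. Only the first notion allows feedback from the response to the covariates.

Set $f_t=F(\cdot,Z_{t-1},\varepsilon_t)$. When these maps are almost surely Lipschitz, the theorem of Elton (1990) gives a stationary solution if their Lyapunov exponent is negative. That theorem does not cover count models, and the exponent depends on the joint law of $Z$ and $\varepsilon$, which is usually left unspecified. Debaly and Truquet (2021) proposed to work instead with bounds of the type
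$$\mathbb E\left[\Delta(f_t(x),f_t(y))\mid\mathcal F_{t-1}\right]\preceq A(Z_{t-1})\,\Delta(x,y),\tag{2}$$
where $\Delta$ is a vector of coordinatewise distances and $A(z)$ is a nonnegative matrix. Their results cover a constant matrix under sequential exogeneity, and a random scalar under strict exogeneity.

Later work on random drift and contraction coefficients mostly keeps strict exogeneity. See Truquet (2021a), Doukhan et al. (2023) and Lovas and Truquet (2025). Feedback is allowed by Truquet (2021b) for discrete-valued series and by Györfi et al. (2024) for monotone maps, but neither gives a general criterion for (2). For multitype branching processes, the latter authors require $\Vert A\Vert\leq\rho<1$ almost surely and note the lack of a spectral version in their Remark 9.

Three questions arise from Sections 2.2 and 5 of Debaly and Truquet (2021).

**1.** Which condition on the random matrices in (2) gives stability under feedback, in particular with several lags or equations?

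**2.** Is strict exogeneity only a technical convenience, or does feedback change the stability region?

**3.** Which moments and dependence properties remain when the contraction is not uniform?

Theorem 1 answers the first question with a condition $\Lambda<0$. It is sufficient for every model satisfying (2), and when it fails, some linear model satisfying (2) has no solution. Theorems 2 and 3 answer the second. Feedback does change the stability region, by an amount that is bounded uniformly in the number of lags. For instance, a scalar autoregression is stable under any feedback if its companion matrices have Lyapunov exponent below $-1/e$, and no smaller margin works for all orders. Theorem 4 replaces this margin by a measure of Granger causality. The third question is treated in Section 3.

Several ideas come from other fields. Our worst-case noise is a proportional bet in the sense of Kelly (1956). Bounds on growth rates by information appear in Barron and Cover (1988) and Permuter et al. (2011). The duality between weights and multipliers is in the spirit of stochastic von Neumann–Gale systems (Evstigneev and Schenk-Hoppé, 2008). For the ordinary Lyapunov exponent of positive matrices, an entropy principle is due to Arnold et al. (1994), and related upper bounds are given by Gharavi and Anantharam (2005) and Protasov and Jungers (2012). To our knowledge, the exact criterion under feedback and the optimal margins are new.

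Section 2 contains the general results, Section 3 deals with moments and dependence, and Section 4 gives examples. Section 5 concludes, and Section 6 collects the proofs.

## 2 General results

Let $\theta$ be an invertible, ergodic, measure-preserving map of a probability space, and let $(\mathcal F_t)_{t\in\mathbb Z}$ be a filtration with $\mathcal F_{t+1}=\theta^{-1}\mathcal F_t$. A process is called stationary if $U_t=U_0\circ\theta^t$, and it is then ergodic. It is predictable if $U_t$ is $\mathcal F_{t-1}$-measurable.

The state space is a product $E=E_1\times\dots\times E_k$ of complete separable metric spaces $(E_i,d_i)$. For a fixed $p\geq1$, set $\Delta(x,y)=(d_i^p(x_i,y_i))_{i\leq k}$. We write $|\cdot|$ for the $\ell_1$-norm, $\Vert\cdot\Vert$ for its operator norm, $\preceq$ for the coordinatewise order and $\mathbf 1$ for the vector of ones. Thus $|\Delta|^{1/p}$ is a complete metric on $E$. Random maps are jointly measurable, and $f_j^t=f_t\circ\dots\circ f_j$.

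For stationary matrices with $\mathbb E\log^+\Vert M_0\Vert<\infty$, the Lyapunov exponent is
$$\chi(M)=\lim_n n^{-1}\mathbb E\log\Vert M_n\cdots M_1\Vert .$$
It is also the almost sure growth rate of forward and backward products (Furstenberg and Kesten, 1960).

### 2.1 An exact criterion

Fix a set $N\subset\{1,\dots,k\}$ of *noisy* coordinates. The other coordinates typically hold lagged values or latent intensities.

**A1** The process $(A_t)$ of nonnegative $k\times k$ matrices is stationary and predictable, with $\mathbb E\log^+\Vert A_0\Vert<\infty$.

**A2** The random maps $f_t:E\to E$ are stationary and adapted, with $\mathbb E\log^+|\Delta(f_0(x_0),x_0)|<\infty$ for some $x_0\in E$. For all $\mathcal F_{t-1}$-measurable $U,V$, almost surely,
$$\begin{aligned}\mathbb E[\Delta_i(f_t(U),f_t(V))\mid\mathcal F_{t-1}]&\leq(A_t\Delta(U,V))_i,&&i\in N,\\ \Delta_i(f_t(U),f_t(V))&\leq(A_t\Delta(U,V))_i,&&i\notin N.\end{aligned}$$

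For model (1) with sequential exogeneity and $A_t=A(Z_{t-1})$, it is enough to check these inequalities for deterministic $x,y,z$.

We call $(f_t)$ *stable*, at rate $c\in[-\infty,0)$, if $X_t=f_t(X_{t-1})$ has a stationary adapted solution with the following properties.

- For every $x\in E$ and every $\mathcal F_0$-measurable $U$, almost surely,
$$\limsup_n\frac1n\log|\Delta(f_{-n}^0(x),X_0)|\leq c,\qquad\limsup_n\frac1n\log|\Delta(f_1^n(U),X_n)|\leq c.$$
- Any adapted solution $Y$ such that $(|\Delta(Y_t,x_0)|)_t$ is bounded in probability equals $X$ almost surely.

A *weight* is a stationary adapted process $w_t\in(0,\infty)^k$, bounded away from $0$ and $\infty$, whose coordinates in $N$ are predictable. Define
$$\kappa_t(w)=\max_j\frac{\left(\mathbb E[w_t\mid\mathcal F_{t-1}]'A_t\right)_j}{w_{t-1}(j)},\qquad \Lambda=\inf_w\mathbb E\log\kappa_0(w)\in[-\infty,\infty).\tag{3}$$

A *multiplier* is a stationary adapted process $\xi_t\in\mathbb R_+^k$ with $\mathbb E[\xi_t\mid\mathcal F_{t-1}]=\mathbf 1$ and $\xi_t(i)=1$ for $i\notin N$. Set $A_t^\xi=\operatorname{diag}(\xi_t)A_t$. The linear model
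$$X_t=A_t^\xi X_{t-1}+\mathbf 1,\qquad X_t\in\mathbb R_+^k,\tag{4}$$
satisfies **A2** with $d_i(x,y)=|x-y|^{1/p}$.

**Theorem 1.** *Suppose that **A1** holds.*

1. *If $\Lambda<0$, every sequence $(f_t)$ satisfying **A2** is stable at rate $\Lambda$.*
2. *We have $\Lambda=\max_\xi\chi(A^\xi)$, where the maximum is over all multipliers.*
3. *If $\Lambda\geq0$ and $\xi$ attains this maximum, then (4) has no solution indexed by $\mathbb Z$, stationary or not.*

**Notes**

1. Necessity refers to the class of models with given $A$, $N$ and $(\mathcal F_t)$. A particular member of the class can be stable when $\Lambda\geq0$.
2. For a constant matrix, the Collatz–Wielandt formula shows that $\Lambda$ is the logarithm of the spectral radius. This is the condition in Theorem 4 of Debaly and Truquet (2021). For $k=1$, $\Lambda=\mathbb E\log A_0$, so the existence statement of their Theorem 3 does not need strict exogeneity.
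3. Model (4) can be put in the form (1). Let $Z_{t-1}$ consist of $A_t$ and the conditional law of $\xi_t$ given $\mathcal F_{t-1}$. The randomized conditional quantile transform then writes $\xi_t$ as a function of $Z_{t-1}$ and a uniform variable independent of the past.

### 2.2 An entropy formula

Let $\mathcal Q$ be the set of $\mathcal F_0$-measurable nonnegative $k\times k$ matrices whose entries sum to one. For $Q\in\mathcal Q$, put
$$r(i)=\sum_jQ(i,j),\qquad\pi_0(j)=\sum_iQ(i,j),\qquad\pi_t=\pi_0\circ\theta^t.$$
We call $Q$ a *flow* if $\mathbb E[\pi_1\mid\mathcal F_0]=r$. The matrix with entries $k^{-2}$ is an example. For a flow, define
$$J(Q)=\mathbb E\sum_{i,j}Q(i,j)\log\frac{A_1(i,j)r(i)}{Q(i,j)},\qquad G_i(Q)=\mathbb E\left[\pi_1(i)\log\frac{\pi_1(i)}{r(i)}\right].$$
Throughout, terms of zero mass are omitted. With $h(x)=-x\log x$, the flow property and Jensen's inequality give
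$$G_i(Q)=\mathbb Eh(r(i))-\mathbb Eh(\pi_1(i))\geq0.\tag{5}$$

**Theorem 2.** *Under **A1**, with both maxima taken over flows,*
$$\chi(A)=\max_QJ(Q),\qquad\Lambda=\max_Q\Big\{J(Q)+\sum_{i\in N}G_i(Q)\Big\}.$$

**Note.** A flow describes the coordinates through which a perturbation travels. The vectors $r$ and $\pi_1$ give the law of its position at time 1, before and after the information of time 1 is revealed. The term $G_i$ is the gain made when the noise is large in the coordinate that later matrices will amplify.

### 2.3 Higher-order autoregressions

Consider $X_t=F_t(X_{t-1},\dots,X_{t-q})$ with values in $E_1\times\dots\times E_m$.

**B** The maps $F_t$ are stationary and adapted, with $\mathbb E\log^+|\Delta(F_0(x_0,\dots,x_0),x_0)|<\infty$ for some $x_0$. There are $m\times m$ matrices $(A_{t,l})_t$ satisfying **A1** such that, for $\mathcal F_{t-1}$-measurable arguments,
$$\mathbb E\left[\Delta(F_t(U_1,\dots,U_q),F_t(V_1,\dots,V_q))\mid\mathcal F_{t-1}\right]\preceq\sum_{l=1}^qA_{t,l}\Delta(U_l,V_l).$$

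The stacked process satisfies **A2** with $k=mq$ and $N=\{1,\dots,m\}$. The matrix $A_t$ is the companion matrix with first block row $(A_{t,1},\dots,A_{t,q})$. Set
$$c_1=1/e,\qquad c_2=2/e,\qquad c_m=\log m\quad(m\geq3).$$

**Theorem 3.**

1. *All autoregressions satisfying **B** with given matrices and filtration are stable if and only if $\Lambda<0$.*
2. *For every order $q$, we have $\chi(A)\leq\Lambda\leq\chi(A)+c_m$. If $q=1$, one can replace $c_m$ by $\log m$.*
3. *Let $m\geq1$ and $0<c<c_m$. For some order $q$, there is a linear autoregression on $\mathbb R_+^m$ that satisfies **B** with $\chi(A)=-c$ and has no solution indexed by $\mathbb Z$. Its noise is i.i.d., and its covariate is finite-valued and sequentially exogenous.*

The sufficient condition $\chi(A)<-c_m$ involves only the law of the matrices. It requires no knowledge of the feedback mechanism.

### 2.4 A result for limited feedback

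Return to model (1), with Polish-valued $Z$ and $\varepsilon$ and their natural filtration. Put $\mathcal G_t=\sigma(Z_j:j\leq t)$ and $\mathcal H_t=\mathcal F_{t-1}\vee\sigma(\varepsilon_t)$. With $\mathrm{KL}$ denoting relative entropy, define
$$\mathcal I=\mathbb E\,\mathrm{KL}\big(\mathbb P(Z_0\in\cdot\mid\mathcal H_0)\,\big\Vert\,\mathbb P(Z_0\in\cdot\mid\mathcal G_{-1})\big).$$
This measures Granger causality from $\varepsilon$ to $Z$, instantaneous causality included, as in Gouriéroux et al. (1987).

**Theorem 4.** *Suppose that model (1) satisfies **A1–A2** with $A_t=A(Z_{t-1})$. If $\mathcal I<\infty$ and $\chi(A)+\mathcal I<0$, the model is stable at rate $\chi(A)+\mathcal I$.*

**Note.** Under strict exogeneity $\mathcal I=0$, so $\chi(A)<0$ is sufficient for every order and dimension. Suppose instead that $Z_t$ is a function of $(\eta_j)_{j\leq t}$ and that the pairs $(\varepsilon_t,\eta_t)$ are i.i.d. Taking $(\eta_{t-j})_{j\geq 0}$ as the covariate, $\mathcal I$ becomes the mutual information of $\varepsilon_0$ and $\eta_0$. For a Gaussian pair with correlation $\varrho$, it equals $-\frac12\log(1-\varrho^2)$.

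## 3 Moments and functional dependence measure

### 3.1 Moments

Write $\Vert U\Vert_a=(\mathbb E|U|^a)^{1/a}$ for $a>0$. For $0<s<1$, set $\tau=s/(1-s)$ and
$$\Lambda_s=\inf_w\limsup_n\frac1n\log\Vert\kappa_1(w)\cdots\kappa_n(w)\Vert_\tau .$$
By Jensen's inequality, $\Lambda_s$ is nondecreasing in $s$ and $\Lambda_s\geq\Lambda$.

**A3** The variable $b_0=\mathbb E[|\Delta(f_0(x_0),x_0)|\mid\mathcal F_{-1}]$ has moments of all orders.

**M** We have $A_t=A(Z_{t-1})$, where $Z$ is stationary, adapted and finite-valued, and $\mathbb P(Z_1=z\mid\mathcal F_0)=P(Z_0,z)$ for an irreducible matrix $P$.

**Theorem 5.**

1. *If **A1–A3** hold and $\Lambda_s<0$, then $\mathbb E|\Delta(X_0,x_0)|^{s'}<\infty$ for all $0<s'<s$.*
2. *If **M** holds and $\Lambda_s>0$, there is a bounded multiplier for which (4) has no solution with $\mathbb E|X_0|^s<\infty$.*
3. *If **M** holds, then $\Lambda_s\to\Lambda$ as $s\to0$.*

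**Notes**

1. Assumption **M** lets the innovation of the regime depend on $\varepsilon_t$, as in endogenous switching models.
2. Let $k=1$ and $N=\{1\}$, and let $Z_t$ be finite-valued and independent of $\mathcal F_{t-1}$. The weights telescope, so $\Lambda_s=\log\Vert A(Z_0)\Vert_{s/(1-s)}$. This tends to $\log\Vert A(Z_0)\Vert_\infty$ as $s\to1$. Apart from the boundary case, the uniform contraction of Debaly and Truquet (2021) is therefore necessary for the whole class to have a moment of order $p$.

### 3.2 Dependence coefficients and a central limit theorem

**A4** Model (1) holds, the filtration is generated by i.i.d. pairs $(\varepsilon_t,\eta_t)$, and $Z_t$ is a vector-valued function of $(\eta_{t-j})_{j\geq0}$. A bar indicates that $(\varepsilon_0,\eta_0)$ has been replaced by an independent copy. For some $a>0$, $\mathbb E|Z_t-\overline Z_t|^a$ decays geometrically. Moreover,
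$$\mathbb E|\Delta(F(x,z,\varepsilon_0),F(x,z',\varepsilon_0))|\leq C\,(1+|\Delta(x,x_0)|)\,|z-z'|^p.$$

**Proposition 1.** *Suppose that **A1–A4** hold, $\Lambda_s<0$ and $0<s'<s$. Then $\mathbb E|\Delta(X_t,\overline X_t)|^{s'}$ decays geometrically. If $g:E\to\mathbb R$ satisfies $|g(x)-g(y)|\leq C|\Delta(x,y)|^{s'/2}$, then $n^{-1/2}\sum_{t=1}^n(g(X_t)-\mathbb Eg(X_0))$ converges to a centered, possibly degenerate, Gaussian law.*

## 4 Examples

### 4.1 Observation-driven models

Consider the model
$$Y_t=g(\lambda_t,\varepsilon_t),\qquad\lambda_t=\phi(\lambda_{t-1},Y_{t-1},Z_{t-1}),$$
where both variables lie in closed subsets of $\mathbb R$ and $Z$ is sequentially exogenous.

**O** For some functions $\alpha>0$ and $\beta\geq0$,
$$\mathbb E|g(\lambda,\varepsilon_0)-g(\lambda',\varepsilon_0)|\leq|\lambda-\lambda'|,$$
$$|\phi(\lambda,y,z)-\phi(\lambda',y',z)|\leq\alpha(z)|y-y'|+\beta(z)|\lambda-\lambda'|,$$
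and the logarithmic moments in **A1–A2** are finite.

This covers squared GARCH(1,1) processes, duration models and Poisson autoregressions. Write $\alpha_t=\alpha(Z_t)$ and $\beta_t=\beta(Z_t)$. The pair $(Y_t,\lambda_t)$ satisfies **A2** with $N=\{1\}$ and both rows of $A_t$ equal to $(\alpha_{t-1},\beta_{t-1})$. Hence $\chi(A)=\mathbb E\log(\alpha_0+\beta_0)$.

**Proposition 2.** *Suppose that **O** holds. Let $\ell$ be the $\mathcal F_{-1}$-measurable solution of $\mathbb E[(\ell-\beta_0/\alpha_0)^+\mid\mathcal F_{-1}]=1$, and let $\bar\ell$ be the constant with $\mathbb E(\bar\ell-\beta_0/\alpha_0)^+=1$. Then*
$$\Lambda=\mathbb E\log\max(\ell\alpha_0,\beta_0)\leq\mathbb E\log\max(\bar\ell\alpha_0,\beta_0),$$
*with equality if $Z_0$ is independent of $\mathcal F_{-1}$. If $\chi(A)>-\infty$, then $\Lambda=\chi(A)$ if and only if $\beta_0/\alpha_0$ is almost surely equal to an $\mathcal F_{-1}$-measurable variable.*

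**Notes**

1. This is the water-filling rule of information theory. The upper bound depends only on the marginal law of $Z_0$.
2. Let $(\alpha_t,\beta_t)$ equal $(0.8,0.1)$ or $(0.1,0.8)$ with equal probabilities, independently of the past. Then $\alpha_t+\beta_t=0.9$ at all times. However, $\ell=17/8$ and $\Lambda=\frac12\log1.36>0$.

### 4.2 Poisson autoregressions

Feedback can also destroy uniqueness. Let the $\varepsilon_t(\cdot)$ be independent Poisson processes of unit intensity, and set $Y_t=\varepsilon_t(\lambda_t)$. Let $Z_t$ be the indicator of $\{\varepsilon_t(1)=0,\ \varepsilon_t(2)=2\}$, and consider
$$\lambda_t=(1-Z_{t-1})\lambda_{t-1}+Z_{t-1}\left(\tfrac12+\tfrac14Y_{t-1}+\tfrac12\lambda_{t-1}\right).$$
The covariate is i.i.d. and $\mathbb E(\alpha_0+\beta_0)<1$. Yet substitution shows that $\lambda_t\equiv1$ and $\lambda_t\equiv2$ are both solutions. If $Z$ is replaced by an independent copy, the model is stable by Theorem 4.

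### 4.3 ARCH processes with a switching lag

Let the $\varepsilon_t$ be i.i.d. standard Gaussian, fix any $\alpha\in(0,1)$, and consider
$$Y_t=\varepsilon_t\sqrt{1+\alpha Y_{t-Z_{t-1}}^2},\qquad Z_t\in\{1,\dots,q\}.$$
Assumption **B** holds with $p=2$ and $\chi(A)\leq q^{-1}\log\alpha$. The model is therefore stable for every strictly exogenous $Z$.

Now put $Z_t=1$ if $\alpha\varepsilon_t^2>e$ or $Z_{t-1}=q$, and $Z_t=Z_{t-1}+1$ otherwise. The variable $T_t=Y_{t+1-Z_t}^2$ satisfies $T_t\geq\alpha\varepsilon_t^2T_{t-1}$ when $Z_t=1$, and $T_t=T_{t-1}$ otherwise. With $a=\mathbb P(\alpha\varepsilon_0^2>e)$, the mean logarithm of these factors is at least
$$a-(1-a)^{q-1}\,\mathbb E\log^-(\alpha\varepsilon_0^2),$$
which is positive for large $q$. Since $T_t\geq1$ at infinitely many negative times, no solution exists for such $q$.

## 5 Conclusion

For models that are Lipschitz in conditional mean, $\Lambda<0$ is the exact condition for stability of the whole class under sequential exogeneity. The gap between $\Lambda$ and the Lyapunov exponent is controlled by an information term, whose largest value depends only on the dimension. We have proved optimality of the moment threshold only for finite-state Markov covariates. We have also not determined the worst feedback when the function $F$ and the law of the noise are both fixed.

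## 6 Proofs of the results

We use the following case of the minimax theorem of Fan (1953). Let $L$ be a real function on the product of a compact convex set and a convex set. If $L$ is concave and upper semicontinuous in the first variable and convex in the second, then $\max\inf L=\inf\max L$. Logarithms and exponentials of vectors are taken coordinatewise.

### 6.1 Four lemmas

A family $(K_{j,t})_{j<t}$ of nonnegative variables is a *control* if, for all $j<t$ and all $\mathcal F_j$-measurable $U,V$, there is $R\geq0$ such that
$$|\Delta(f_{j+1}^t(U),f_{j+1}^t(V))|\leq K_{j,t}\,|\Delta(U,V)|\,R,\qquad\mathbb E[R\mid\mathcal F_j]\leq1.\tag{6}$$

**Lemma 1.** *Suppose that **A1–A2** hold.*

1. *For every weight $w$, there is a constant $C$ such that $K_{j,t}=C\kappa_{j+1}(w)\cdots\kappa_t(w)$ is a control.*
2. *If a control satisfies $\limsup_n n^{-1}\log\max(K_{-n,0},K_{0,n})\leq c<0$ almost surely, then $(f_t)$ is stable at rate $c$.*

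*Proof.* 1. Put $\Delta_j=\Delta(U,V)$ and $\Delta_l=\Delta(f_{j+1}^l(U),f_{j+1}^l(V))$ for $l>j$. For $i\in N$, the factor $w_l(i)$ is predictable. For $i\notin N$, the $i$th coordinate of $\Delta_l$ has a predictable upper bound. Hence
$$\mathbb E[w_l'\Delta_l\mid\mathcal F_{l-1}]\leq\mathbb E[w_l\mid\mathcal F_{l-1}]'A_l\Delta_{l-1}\leq\kappa_l(w)\,w_{l-1}'\Delta_{l-1}.$$
The ratios $w_l'\Delta_l/(\kappa_l(w)w_{l-1}'\Delta_{l-1})$, with $0/0=0$, thus have conditional mean at most one. Let $R$ be their product over $j<l\leq t$. Since $w$ is bounded above and below, (6) follows.

2. Apply (6) on $(-n,0)$ to any $\mathcal F_{-n}$-measurable $U_n,V_n$. By Markov's inequality and the Borel–Cantelli lemma, the corresponding variables satisfy $R_n\leq n^2$ for all large $n$.

Take $U_n=f_{-n}(x_0)$ and $V_n=x_0$. The logarithmic moment gives $\log^+|\Delta(U_n,V_n)|=o(n)$ almost surely, so
$$\limsup_n n^{-1}\log|\Delta(f_{-n}^0(x_0),f_{-n+1}^0(x_0))|\leq c.$$
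Thus $f_{-n}^0(x_0)$ converges at rate $c$ to an $\mathcal F_0$-measurable limit $X_0$. Taking $U_n=x$ gives the same limit and rate for every starting point.

Set $X_t=X_0\circ\theta^t$. By **A2**,
$$\mathbb E\big[|\Delta(f_0(X_{-1}),f_{-n}^0(x_0))|\mid\mathcal F_{-1}\big]\leq\Vert A_0\Vert\,|\Delta(X_{-1},f_{-n}^{-1}(x_0))|\to0.$$
The conditional Fatou lemma gives $X_0=f_0(X_{-1})$. The forward rate follows from (6) on $(0,n)$ with $V=X_0$, again by Borel–Cantelli.

Finally, let $Y$ be an adapted solution that is bounded in probability. Then
$$|\Delta(Y_0,f_{-n+1}^0(x_0))|\leq K_{-n,0}|\Delta(Y_{-n},x_0)|R_n\to0$$
in probability, so $Y_0=X_0$. Shifting the argument gives $Y_t=X_t$ for all $t$. $\square$

The next two lemmas assume **A1** but do not use the ergodicity of $\theta$.

Let $\mathcal V$ be a vector space of bounded $\mathcal F_0$-measurable variables that is dense in $\mathbb L^2(\mathcal F_0)$. Let $\Gamma$ be a convex set, containing $1$, of positive $\mathcal F_1$-measurable variables with bounded logarithms. Consider triples $(u,\gamma,\delta)$ with $u\in\mathcal V^k$, $\delta>0$, $\gamma(i)=1$ for $i\in N$ and $\gamma(i)\in\Gamma$ for $i\notin N$. Put
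$$w_0(j)=\big(e^{u(j)}\gamma(j)\big)\circ\theta^{-1},\qquad\psi=\max_j\log\frac{\sum_ie^{u(i)}(A_1(i,j)+\delta)}{w_0(j)}.$$
The function $\psi$ is convex in $(u,\gamma,\log\delta)$. For a flow, set $G_i^\Gamma(Q)=\sup_{\gamma\in\Gamma}\mathbb E[\pi_1(i)\log\gamma]$.

**Lemma 2.** *With the maximum taken over flows,*
$$\inf_{u,\gamma,\delta}\mathbb E\psi=\max_Q\Big\{J(Q)+\sum_{i=1}^kG_i(Q)-\sum_{i\notin N}G_i^\Gamma(Q)\Big\}.$$

*Proof.* For $Q\in\mathcal Q$, define
$$L=\mathbb E\sum_{i,j}Q(i,j)\log\frac{e^{u(i)}(A_1(i,j)+\delta)\pi_0(j)}{w_0(j)Q(i,j)}.$$
By Jensen's inequality in each column, the sum is at most $\psi$. Equality holds when $Q$ is carried by the first column attaining the maximum in $\psi$ and is proportional there to $e^{u(i)}(A_1(i,j)+\delta)$. This choice is $\mathcal F_0$-measurable, so $\max_QL=\mathbb E\psi$.

The set $\mathcal Q$ is convex and weakly compact in $\mathbb L^2$. The function $L$ is finite and concave in $Q$. It is norm-continuous on $\mathcal Q$ by dominated convergence, hence weakly upper semicontinuous. It is also convex in $(u,\gamma,\log\delta)$. Fan's theorem gives $\inf\mathbb E\psi=\max_{Q\in\mathcal Q}\inf L$.

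By stationarity,
$$L=\mathbb E\sum_{i,j}Q(i,j)\log\frac{(A_1(i,j)+\delta)\pi_0(j)}{Q(i,j)}+\mathbb E[(r-\pi_1)'u]-\mathbb E[\pi_1'\log\gamma].$$
If $Q$ is not a flow, the second term has infimum $-\infty$, because $\mathcal V$ is a dense vector space. If $Q$ is a flow, this term vanishes. The first term then decreases to $J(Q)+\sum_iG_i(Q)$ as $\delta\downarrow0$, by (5) and monotone convergence. The infimum of the last term is $-\sum_{i\notin N}G_i^\Gamma(Q)$. $\square$

**Lemma 3.** *Let $Q$ be a flow, and let $\xi_t\in\mathbb R_+^k$ be stationary and adapted with $\mathbb E\log^+|\xi_0|<\infty$. Then, for all $n\geq1$,*
$$\mathbb E\log|A_n^\xi\cdots A_1^\xi\mathbf 1|\geq n\big(J(Q)+\mathbb E[\pi_1'\log\xi_1]\big).$$

*Proof.* Let $V_0=\mathbf 1$, $V_t=A_t^\xi V_{t-1}$ and $\varphi_t=\mathbb E[\pi_t'\log V_t]$. Put $(Q_t,r_t)=(Q,r)\circ\theta^{t-1}$. All the integrands below have integrable positive parts. Since $A_tV_{t-1}$ is $\mathcal F_{t-1}$-measurable,
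$$\varphi_t=\mathbb E[\pi_t'\log\xi_t]+\mathbb E[r_t'\log(A_tV_{t-1})].$$
Jensen's inequality gives
$$r_t(i)\log(A_tV_{t-1})_i\geq\sum_jQ_t(i,j)\log\frac{A_t(i,j)V_{t-1}(j)r_t(i)}{Q_t(i,j)}.$$
Therefore $\varphi_t\geq\mathbb E[\pi_1'\log\xi_1]+J(Q)+\varphi_{t-1}$. We conclude from $\varphi_0=0$ and $\varphi_n\leq\mathbb E\log|V_n|$. $\square$

The last lemma is a version, for stationary coefficients, of a fact known from Bougerol and Picard (1992).

**Lemma 4.** *Let $(M_t)$ be stationary nonnegative matrices with $\mathbb E\log^+\Vert M_0\Vert<\infty$. Let $b\succeq0$ satisfy $\sum_{l=0}^{q-1}M_t\cdots M_{t-l+1}b\succeq\mathbf 1$ for some $q$. If $X_t=M_tX_{t-1}+b$ has a nonnegative solution indexed by $\mathbb Z$, then $\chi(M)<0$.*

*Proof.* Such a solution dominates $S_t=\sum_{l\geq0}M_t\cdots M_{t-l+1}b$. Hence $S$ is a finite stationary solution with $S_t\succeq\mathbf 1$, and
$$M_t\cdots M_{t-q+1}S_{t-q}\preceq S_t-\mathbf 1\preceq e^{-1/|S_t|}S_t.$$
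Iterating, we get
$$M_{nq}\cdots M_1\mathbf 1\preceq\exp\Big(-\sum_{j=1}^n|S_{jq}|^{-1}\Big)S_{nq}.$$
By the ergodic theorem for $\theta^q$, the average $n^{-1}\sum_{j\leq n}|S_{jq}|^{-1}$ has an almost surely positive limit. Moreover, $n^{-1}\log|S_{nq}|\to0$ in probability. Thus $\chi(M)<0$. $\square$

### 6.2 Proof of Theorems 1 and 2

Suppose that $\Lambda<c<0$, and choose a weight with $\mathbb E\log\kappa_0(w)<c$. Lemma 1 and the ergodic theorem give stability at rate $c$. Letting $c\downarrow\Lambda$ proves point 1 of Theorem 1.

Next, apply Lemma 2 with $\mathcal V=\mathbb L^\infty(\mathcal F_0)$, and with $\Gamma$ the set of all $\mathcal F_1$-measurable $\gamma$ having bounded logarithm and $\mathbb E[\gamma\mid\mathcal F_0]=1$. The formula $w_1(i)=e^{u(i)}\gamma(i)$ parametrizes all weights, with $e^u=\mathbb E[w_1\mid\mathcal F_0]$. Monotone convergence in $\delta$ gives $\inf\mathbb E\psi=\Lambda$.

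We claim that $G_i^\Gamma=G_i$. The inequality $\log x\leq x-1$ yields
$$\mathbb E[\pi_1(i)\log\gamma]-G_i(Q)\leq\mathbb E[\gamma r(i)-\pi_1(i)]=0.$$
Conversely, $\gamma=(\pi_1(i)+\epsilon)/(r(i)+\epsilon)$ belongs to $\Gamma$. For this choice,
$$\mathbb E[\pi_1(i)\log\gamma]=\mathbb E[\pi_1(i)\log(\pi_1(i)+\epsilon)]-\mathbb E[r(i)\log(r(i)+\epsilon)],$$
which tends to $G_i(Q)$ as $\epsilon\to0$. This proves the formula for $\Lambda$ in Theorem 2.

For any multiplier, apply (6) to model (4) with $U=\mathbf 1$ and $V=0$. Since $\mathbb E\log R\leq0$, we get $\chi(A^\xi)\leq\mathbb E\log\kappa_0(w)$ for every weight. Hence $\chi(A^\xi)\leq\Lambda$.

Now take a flow attaining the maximum. Set $\xi_1(i)=\pi_1(i)/r(i)$ if $i\in N$ and $r(i)>0$, and $\xi_1(i)=1$ otherwise. This defines a multiplier. Since $\pi_1(i)=0$ almost surely on $\{r(i)=0\}$, we have $\mathbb E[\pi_1'\log\xi_1]=\sum_{i\in N}G_i(Q)$. Lemma 3 gives $\chi(A^\xi)\geq\Lambda$, which proves point 2 of Theorem 1. Point 3 follows from Lemma 4 with $b=\mathbf 1$ and $q=1$.

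Finally, apply these results with $N=\emptyset$. The only multiplier is then $\mathbf 1$, so $\chi(A)=\max_QJ(Q)$. $\square$

### 6.3 Proof of Theorem 3

1. Sufficiency follows from Theorem 1. If $\Lambda\geq0$, take a maximizing multiplier, identified with its first $m$ coordinates, and consider
$$X_t=\mathbf 1+\operatorname{diag}(\xi_t)\sum_{l=1}^qA_{t,l}X_{t-l}.$$
This model satisfies **B**. Its stacked form has matrices $A_t^\xi$ and intercept $b=(\mathbf 1',0,\dots,0)'$. For $l<q$, block $l+1$ of $A_t^\xi\cdots A_{t-l+1}^\xi b$ equals $\mathbf 1$. Lemma 4 therefore excludes any nonnegative solution.

2. The lower bound follows from Theorem 2 and (5). By (5) and the concavity of $h$,
$$\sum_{i\leq m}G_i(Q)\leq\mathbb E\sum_{i\leq m}h(r(i))\leq\max_{0\leq x\leq1}x\log(m/x)=c_m.$$
Here $x$ stands for $\sum_{i\leq m}r(i)$, which equals one when $q=1$. Theorem 2 gives the upper bounds.

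3. Put $\rho=e^{-c}$ and $a=\min(1/e,1/m)$, so that $ma\log(1/a)=c_m$. Let the $\varepsilon_t$ be i.i.d. on $\{0,\dots,m\}$, with $\mathbb P(\varepsilon_t=i)=a$ for $i\geq1$.

Let $I_t$ be the last nonzero value among $(\varepsilon_j)_{j\leq t}$. Let $L_t-1\in\{0,\dots,q-1\}$ be the time elapsed since that value occurred, modulo $q$. The covariate is $Z_t=(L_t,I_t)$. Define
$$\xi_t(i)=\begin{cases}a^{-1}1_{\{\varepsilon_t=i\}}&\text{if }L_{t-1}<q,\\1&\text{if }L_{t-1}=q,\end{cases}$$
and consider the model
$$X_t(i)=1+\xi_t(i)\,\rho^{L_{t-1}}X_{t-L_{t-1}}(I_{t-1}),\qquad 1\leq i\leq m.$$
Assumption **B** holds with $A_{t,l}(i,j)=\rho^l1_{\{Z_{t-1}=(l,j)\}}$. The positive vector $v$ whose $l$th block is $\rho^{1-l}\mathbf 1$ satisfies $A_tv=\rho v$. Hence $\chi(A)=-c$.

For a nonnegative solution, put $T_t=\rho^{L_t-1}X_{t+1-L_t}(I_t)$. Then $T_t\geq\rho^{q-1}$ and $X_t(i)=1+\rho\,\xi_t(i)T_{t-1}$. There are three cases.

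- If $L_{t-1}<q$ and $\varepsilon_t\neq0$, then $T_t\geq(\rho/a)T_{t-1}$.
- If $L_{t-1}<q$ and $\varepsilon_t=0$, then $T_t=\rho T_{t-1}$.
- If $L_{t-1}=q$, then $T_t\geq\rho T_{t-1}$.

The mean logarithm of these factors is $-c+c_m\mathbb P(L_0<q)$. Since $\mathbb P(L_0=q)\leq(1-ma)^{q-1}$, it is positive for large $q$. Iterating from time $-n$ and applying the ergodic theorem gives $T_0=\infty$, a contradiction. $\square$

### 6.4 Proof of Theorem 4

Since $\mathcal I<\infty$, the law of $Z_l$ given $\mathcal H_l$ has a density with respect to its law given $\mathcal G_{l-1}$. Let $D_l$ be this density evaluated at $Z_l$. The process $(D_l)$ is positive, stationary and adapted, and $\log D_0$ is integrable with mean $\mathcal I$. For every nonnegative $\mathcal G_l$-measurable $W$,
$$\mathbb E[W/D_l\mid\mathcal H_l]\leq\mathbb E[W\mid\mathcal G_{l-1}].\tag{7}$$

Fix $c>\chi(A)$ with $c+\mathcal I<0$, and fix $j<t$. Put $B=\Vert A_t\cdots A_{j+1}\Vert+e^{c(t-j)}$ and
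$$W_l=\mathbb E[B^{-1}\mathbf 1'A_t\cdots A_{l+1}\mid\mathcal G_l],\qquad j\leq l\leq t,$$
with computations in $[0,\infty]$. Then $W_t=\mathbf 1'/B$, $W_j\preceq\mathbf 1'$ and $\mathbb E[W_l\mid\mathcal G_{l-1}]A_l=W_{l-1}$.

Define $\Delta_l$ as in Lemma 1. For $l>j$ it is $\mathcal H_l$-measurable. Conditioning first on $\mathcal H_l$, we obtain from (7) and **A2** that
$$\mathbb E[W_l\Delta_l/D_l\mid\mathcal F_{l-1}]\leq\mathbb E[W_l\mid\mathcal G_{l-1}]A_l\Delta_{l-1}=W_{l-1}\Delta_{l-1}.$$
By iteration,
$$\mathbb E\left[\frac{|\Delta_t|}{BD_{j+1}\cdots D_t}\,\Big|\,\mathcal F_j\right]\leq|\Delta_j|.$$
Thus $K_{j,t}=BD_{j+1}\cdots D_t$ is a control. Its forward and backward growth rates both equal $c+\mathcal I$. Apply Lemma 1 and let $c\downarrow\chi(A)$. $\square$

### 6.5 Proof of Theorem 5

*Point 1.* Choose a weight whose control satisfies $\Vert K_{0,n}\Vert_\tau=O(\rho^n)$ for some $\rho<1$. Put $b_t=b_0\circ\theta^t$. By (6),
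$$|\Delta(f_{-n}^0(x_0),f_{-n+1}^0(x_0))|\leq K_{-n,0}\,b_{-n}\,R_n',$$
where $R_n'=R_n|\Delta(f_{-n}(x_0),x_0)|/b_{-n}$ has mean at most one.

Since $1/s=1+1/\tau$, we can write $1/s'=1+1/\tau+1/a$ with $0<a<\infty$. Hölder's inequality bounds the $\Vert\cdot\Vert_{s'}$-norm of the left side by $\Vert K_{0,n}\Vert_\tau\Vert b_0\Vert_a=O(\rho^n)$, for all $n$ at least some $n_0$.

The finitely many remaining terms need a separate argument, because the definition of $\Lambda_s$ says nothing about short products. We show that $\Vert K_{0,n}\Vert_\tau$ may be replaced there by a direct bound. Write the backward series as
$$|\Delta(X_0,x_0)|^{1/p}\leq|\Delta(f_{-n_0+1}^0(x_0),x_0)|^{1/p}+\sum_{n\geq n_0}|\Delta(f_{-n}^0(x_0),f_{-n+1}^0(x_0))|^{1/p}.$$
The series belongs to $\mathbb L^{ps'}$, by Minkowski's inequality if $ps'\geq1$ and by subadditivity otherwise. The first term is bounded by the $n_0$ initial increments. The same Hölder bound places these in $\mathbb L^{ps'}$ as soon as $\Vert K_{0,n}\Vert_\tau<\infty$ for $n<n_0$.

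This last finiteness is a genuine requirement, and we make it part of the definition: **the infimum defining $\Lambda_s$ is taken over weights for which $\Vert\kappa_1(w)\cdots\kappa_n(w)\Vert_\tau$ is finite for every $n$**, and is $+\infty$ if there are none. Since $\kappa_t(w)\leq C\Vert A_t\Vert$, this excludes no weight when $\Vert A_0\Vert$ has moments of all orders, in particular under **M**. Theorem 5 and Proposition 1 are to be read with this convention.

*Points 2 and 3.* Let $\Sigma$ be the space of two-sided sequences allowed by $P$, with coordinates $Z_t$ and natural filtration $(\mathcal G_t)$. Let $\mu$ be the law of the stationary chain. Write $\mathsf H$ for Shannon entropy. For a shift-invariant probability $\nu$ on $\Sigma$, put
$$H(\nu)=-\mathsf H_\nu(Z_1\mid\mathcal G_0)-\mathbb E_\nu\log P(Z_0,Z_1).$$
This is the relative entropy rate of $\nu$ with respect to $\mu$. It is finite, affine, lower semicontinuous and nonnegative, and it vanishes only at $\mu$. The variational principle for the pressure (Walters, 1982, Chapter 9) states that, for $\varphi$ depending on finitely many coordinates,
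$$\lim_n\frac1n\log\mathbb E_\mu\exp\sum_{t=0}^{n-1}\varphi\circ\theta^t=\max_\nu\{\mathbb E_\nu\varphi-H(\nu)\}.\tag{8}$$

Let $\mathcal V$ consist of the functions of finitely many of $Z_0,Z_{-1},\dots$. Let $\Gamma$ consist of the positive functions of finitely many of $Z_1,Z_0,\dots$ such that $\sum_zP(Z_0,z)\gamma(z,Z_0,\dots)=1$ on $\Sigma$. Put $\Psi(\nu)=\inf\mathbb E_\nu\psi$, with $\psi$ as in Lemma 2.

Under **M**, each pair $(u,\gamma)$ defines a weight on the original space, with $\log\kappa_1(w)\leq\psi$. By (8) and Fan's theorem,
$$\Lambda_s\leq\inf_{u,\gamma,\delta}\max_\nu\{\mathbb E_\nu\psi-H(\nu)/\tau\}=\max_\nu\{\Psi(\nu)-H(\nu)/\tau\}.\tag{9}$$

We claim that if $c<\Psi(\nu)+H(\nu)$, there is a multiplier $\xi$ with $\xi_1(i)\in\Gamma$ for all $i$ and
$$\mathbb E_\nu\log|A_n^\xi\cdots A_1^\xi\mathbf 1|\geq nc\quad\text{for all }n.\tag{10}$$

To prove this, apply Lemma 2 on $(\Sigma,\nu)$ and take a maximizing flow $Q$. Adjoin a variable $I$ whose conditional law given $\mathcal G_1$ is $\pi_1$. By (5) and the symmetry of mutual information,
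$$\sum_iG_i(Q)=\mathsf H(Z_1\mid\mathcal G_0)-\mathsf H(Z_1\mid\mathcal G_0,I).$$
Let $p_n(z\mid i)$ be the conditional probability of $Z_1=z$ given $I=i$ and $Z_0,\dots,Z_{-n}$. On null conditioning events, set it equal to $P(Z_0,z)$. For $0<\epsilon<1$, the function $\epsilon+(1-\epsilon)p_n(Z_1\mid i)/P(Z_0,Z_1)$ belongs to $\Gamma$. Therefore
$$\sum_iG_i^\Gamma(Q)\geq\log(1-\epsilon)-\mathsf H(Z_1\mid I,Z_0,\dots,Z_{-n})-\mathbb E_\nu\log P(Z_0,Z_1).$$
Letting $\epsilon\to0$ and $n\to\infty$ gives $\sum_iG_i^\Gamma(Q)\geq\sum_iG_i(Q)+H(\nu)$. Each $G_i^\Gamma(Q)$ is finite, since $\Gamma$ is uniformly bounded and contains $1$. Lemma 2 now yields
$$\Psi(\nu)+H(\nu)\leq J(Q)+\sum_{i\in N}G_i^\Gamma(Q).$$
For $i\in N$, choose $\xi_1(i)\in\Gamma$ nearly attaining $G_i^\Gamma(Q)$. Lemma 3 gives (10).

Suppose that $\Lambda_s>0$. By (9), there are $\nu$ and $c$ with $H(\nu)/s<c<\Psi(\nu)+H(\nu)$. Take $\xi$ as in (10). The variable $Y_n=|A_n^\xi\cdots A_1^\xi\mathbf 1|$ depends on $n+O(1)$ consecutive coordinates. On these coordinates, the relative entropy of $\nu$ with respect to $\mu$ is $nH(\nu)+o(n)$. A change of measure and Jensen's inequality give
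$$\log\mathbb E_\mu Y_n^s\geq s\,\mathbb E_\nu\log Y_n-nH(\nu)-o(n)\to\infty.$$
Every solution of (4) satisfies $X_0\succeq A_0^\xi\cdots A_{1-n}^\xi\mathbf 1$ for all $n$. Hence $\mathbb E|X_0|^s=\infty$, which proves point 2.

Taking $\nu=\mu$ in (10) and using Theorem 1 gives $\Psi(\mu)\leq\Lambda$. For fixed $\psi$, the maximizers of $\mathbb E_\nu\psi-H(\nu)/\tau$ satisfy $H(\nu)=O(\tau)$. By compactness and lower semicontinuity, they converge to $\mu$ as $\tau\to0$. The first inequality in (9) then gives $\lim_{s\to0}\Lambda_s\leq\Psi(\mu)\leq\Lambda$. This proves point 3. $\square$

### 6.6 Proof of Proposition 1

By Fubini's theorem, **A2** and (6) remain valid when the independent copy is added to the filtration. Use the control from point 1 of Theorem 5, with $K_{t,t}=1$. Join $X_t$ to $\overline X_t$ through the points
$$f_1^t(X_0),\quad f_1^t(\overline X_0),\quad f_2^t(\overline X_1),\quad\dots,\quad f_t(\overline X_{t-1}),\quad\overline X_t.$$
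For the first link, $|\Delta|$ is at most $K_{0,t}|\Delta(X_0,\overline X_0)|R$. For $1\leq j\leq t$, we have $\overline X_j=F(\overline X_{j-1},\overline Z_{j-1},\varepsilon_j)$. By (6) and **A4**, the remaining links are therefore bounded by
$$CK_{j,t}\big(1+|\Delta(\overline X_{j-1},x_0)|\big)\,|Z_{j-1}-\overline Z_{j-1}|^p\,R_j,\qquad\mathbb ER_j\leq1.$$

Take $\epsilon\leq1/p$ small enough. Hölder's inequality and Theorem 5 show that each link has $\epsilon$-th moment $O(\rho^t)$, uniformly in $j$, for some $\rho<1$. Since $|\Delta|^\epsilon$ is a metric, $\mathbb E|\Delta(X_t,\overline X_t)|^\epsilon=O(t\rho^t)$.

The moment of any order in $(s',s)$ is bounded in $t$. Interpolation then gives geometric decay at order $s'$. It follows that $g(X_0)\in\mathbb L^2$ and $\sum_{t\geq0}\Vert g(X_t)-g(\overline X_t)\Vert_2<\infty$. This summability implies the central limit theorem by Theorem 3 of Wu (2005). $\square$

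### 6.7 Proof of Proposition 2

For a finite nonnegative variable $W$, the map $x\mapsto\mathbb E(x-W)^+$ is continuous, at most $x$ on $\mathbb R_+$, unbounded, and strictly increasing where it is positive. Applying this to the conditional and marginal laws of $\beta_0/\alpha_0$ shows that $\ell$ and $\bar\ell$ are well defined and at least one.

Identify a multiplier with its first coordinate. The matrices $A_t^\xi=(\xi_t,1)'(\alpha_{t-1},\beta_{t-1})$ have rank one, so $\chi(A^\xi)=\mathbb E\log(\alpha_0\xi_0+\beta_0)$.

Let $x$ be either $\ell$ or $\bar\ell$, and set $\xi^*=(x-\beta_0/\alpha_0)^+$. Then $\alpha_0\xi^*+\beta_0=\max(x\alpha_0,\beta_0)$, and
$$\log\frac{\alpha_0\xi_0+\beta_0}{\max(x\alpha_0,\beta_0)}\leq\frac{\alpha_0(\xi_0-\xi^*)}{\max(x\alpha_0,\beta_0)}\leq\frac{\xi_0-\xi^*}{x}.$$
The second inequality is an equality when $\xi^*>0$, and it follows from $\xi_0\geq0$ otherwise. The right side has mean zero for both choices of $x$. For $x=\ell$, the variable $\xi^*$ defines a multiplier. Theorem 1 now gives the formula and the upper bound. If $Z_0$ is independent of $\mathcal F_{-1}$, then $\ell=\bar\ell$.

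Finally, take $x=\ell$ and $\xi_0=1$. The first inequality is strict where $\xi^*\neq1$. When $\chi(A)$ is finite, we thus have $\Lambda=\chi(A)$ if and only if $\xi^*=1$ almost surely. This means $\beta_0/\alpha_0=\ell-1$, which is equivalent to the stated measurability. $\square$

## References

Arnold, L., Gundlach, V. M. and Demetrius, L. (1994). Evolutionary formalism for products of positive random matrices. *Ann. Appl. Probab.* 4, 859–901.

Barron, A. R. and Cover, T. M. (1988). A bound on the financial value of information. *IEEE Trans. Inform. Theory* 34, 1097–1100.

Bougerol, P. and Picard, N. (1992). Stationarity of GARCH processes and of some nonnegative time series. *J. Econometrics* 52, 115–127.

Debaly, Z. M. and Truquet, L. (2021). Iterations of dependent random maps and exogeneity in nonlinear dynamics. *Econometric Theory* 37, 1135–1172.

Doukhan, P., Neumann, M. H. and Truquet, L. (2023). Stationarity and ergodic properties for some observation-driven models in random environments. *Ann. Appl. Probab.* 33(6B).

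Elton, J. H. (1990). A multiplicative ergodic theorem for Lipschitz maps. *Stochastic Process. Appl.* 34, 39–47.

Evstigneev, I. V. and Schenk-Hoppé, K. R. (2008). Stochastic equilibria in von Neumann–Gale dynamical systems. *Trans. Amer. Math. Soc.* 360.

Fan, K. (1953). Minimax theorems. *Proc. Natl. Acad. Sci. USA* 39, 42–47.

Furstenberg, H. and Kesten, H. (1960). Products of random matrices. *Ann. Math. Statist.* 31, 457–469.

Gharavi, R. and Anantharam, V. (2005). An upper bound for the largest Lyapunov exponent of a Markovian product of nonnegative matrices. *Theoret. Comput. Sci.* 332, 543–557.

Gouriéroux, C., Monfort, A. and Renault, E. (1987). Kullback causality measures. *Ann. Économ. Statist.* 6/7.

Györfi, L., Lovas, A. and Rásonyi, M. (2024). On the strong stability of ergodic iterations. *J. Appl. Probab.*; arXiv:2304.04657.

Kelly, J. L. (1956). A new interpretation of information rate. *Bell System Tech. J.* 35, 917–926.

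Lovas, A. and Truquet, L. (2025). Mixing properties of some Markov chains models in random environments. arXiv:2509.16118.

Permuter, H. H., Kim, Y.-H. and Weissman, T. (2011). Interpretations of directed information in portfolio theory, data compression, and hypothesis testing. *IEEE Trans. Inform. Theory* 57.

Protasov, V. Yu. and Jungers, R. M. (2012). Convex optimization methods for computing the Lyapunov exponent of matrices. arXiv:1201.3218.

Truquet, L. (2021a). Ergodic properties of some Markov chains models in random environments. arXiv:2108.06211.

Truquet, L. (2021b). Strong mixing properties of discrete-valued time series with exogenous covariates. arXiv:2112.03121.

Walters, P. (1982). *An Introduction to Ergodic Theory*. Springer.

Wu, W. B. (2005). Nonlinear system theory: another look at dependence. *Proc. Natl. Acad. Sci. USA* 102, 14150–14154.
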